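# Feedback needs quadratic memory: estimating the Hessian diagonal from noisy random second differences

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic Newton method N-RDSA-3-IH [1] uses feedback to cancel the interference that the off-diagonal entries of an $N\times N$ Hessian cause in the estimate of its diagonal. To do so, it stores an estimate of the entire matrix. We show that quadratic memory is unavoidable, even when only the diagonal is wanted. Our objective is quadratic, with independent Gaussian off-diagonal Hessian entries. It is observed through second differences along bounded i.i.d. perturbations, with Gaussian noise of variance $\sigma^2>0$ and interference of variance $V$. We prove a Cramér–Rao-type bound for every estimator with limited memory and every number $n$ of iterations. For fixed $\sigma,V$ and $n\gg N\to\infty$, any estimator with $o(N^2)$ bits has mean square error at least $(\sigma^2+V-o(1))/(\kappa n)$ per entry, where $\kappa$ is the variance of a squared perturbation coordinate. For $N^6\le n\le e^{o(N)}$, this constant is attained with $O(N\log n)$ bits, unrestricted memory attains $\sigma^2/(\kappa n)$, and $R\le1$ bits per Hessian entry remove a fraction $\Theta(R)$ of $V$.**

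***Index Terms*—Stochastic Newton methods, random directions stochastic approximation (RDSA), Hessian estimation, memory lower bounds, Fisher information.**

## I. Introduction

Let $f$ be a quadratic function on $\mathbb R^N$ with Hessian $H$. The three-evaluation Newton methods studied by Reddy, Prashanth and Bhatnagar [1] learn $H$ from the second differences

$$s_t=\frac{y_t^++y_t^--2y_t}{\delta^2}=d_t^\top Hd_t+\sigma\xi_t. \tag{1}$$

Here $y_t$ and $y_t^\pm$ are noisy values of $f$ at $x_t$ and $x_t\pm\delta d_t$. The perturbation $d_t$ has independent coordinates $d_t^i$, which we scale to unit variance. With $\kappa=\operatorname{Var}((d_t^i)^2)$, the RDSA estimate [2] of $H_{ll}$ is $((d_t^l)^2-1)s_t/\kappa$.

The off-diagonal part $H_{\rm off}$ of $H$ contributes $d_t^\top H_{\rm off}d_t$ to (1). This term causes no bias, but its variance $V$ adds to that of the noise. Building on an idea of Spall [3], the feedback term of [1, Eqs. (9), (14)] predicts this interference from the previous Hessian estimate and subtracts it. That requires storing about $N^2/2$ numbers. In high dimensions, second-order methods often keep only the diagonal (see, e.g., [4]), so one would like to obtain the same benefit from a sketch, a low-rank summary or a buffer of past observations.

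We show that no summary of subquadratic size can do this. Under assumptions (C1)–(C3) below, we prove:

(i) a lower bound for all estimators that keep $S$ bits between iterations. Their usable Fisher information about a diagonal entry is at most
$$\frac{\kappa}{\sigma^2+V}+\frac{C\kappa}{\sigma^2}\Big(\frac S{N^2}+\frac1{\sqrt N}\Big)$$
per iteration, however long they run (Theorem 7); and

(ii) an upper bound for a quantized feedback scheme (Theorem 1). It shows that the first term is exact and that, for fixed $\sigma$ and $V$, the linear dependence on $S/N^2$ has the right order.

TABLE I: Limiting value of $\kappa n$ times the optimal mean square error per diagonal entry, for fixed $\sigma,V>0$, $N\to\infty$ and $N^6\le n\le e^{o(N)}$.

| Memory in bits | Value |
|---|---|
| From order $N\log n$ up to $o(N^2)$ | $\sigma^2+V$ |
| $RN^2/2$, with $0<R\le1$ | $\sigma^2+(1-\Theta(R))V$ |
| $\omega(N^2)$ | $\sigma^2$ |

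The closest earlier results are memory lower bounds for linear regression. Steinhardt and Duchi [5] treat sparse regression, where the difficulty is to locate the relevant coordinates. Sharan, Sidford and Valiant [6], and recently [7], treat recovery of all the coordinates from Gaussian measurements with little or no noise. In our problem the relevant coordinates are known and fit in memory. The obstacle is a nuisance parameter, and we determine its effect on the leading constant.

Barnes, Han and Özgür [8] bound the Fisher information of a quantized sample by its number of bits. A bound for one sample at a time cannot work here, because about $N$ bits can hold a complete Bernoulli observation. We therefore work with blocks of $N$ observations. The core of the proof shows that a short message cannot convey a certain inner product, as in the gap-Hamming problem [9], although our two inputs are strongly dependent. We use the van Trees method [10], the second-moment identity for divergences familiar from Malliavin calculus [11], and Eldan's stochastic localization [12] in the form given in [13].

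## II. Diagonal estimation with limited memory

*a) **Parametrization**:* Let $p=N(N-1)/2$ and write
$$H_{ii}=h_i,\qquad H_{ij}=\tfrac12\sqrt{V/p}\;\theta_{ij}\quad(i<j),\qquad v(d)=p^{-1/2}(d^id^j)_{i<j}.$$
Then (1) becomes
$$s_t=\sum_ih_i(d_t^i)^2+\sqrt V\,\langle v(d_t),\theta\rangle+\sigma\xi_t. \tag{2}$$

*b) **Estimators**:* An *$S$-bit estimator* has a state $M_t$ with at most $2^S$ values. It starts from a fixed $M_0$ and computes
$$M_t=F_t(M_{t-1},d_t,s_t),\qquad \widehat h=F(M_n).$$
The maps are arbitrary measurable functions. They may depend on all the problem constants and on an independent random seed, which is not charged to the memory. For a fixed $L>0$, the risk is
$$\mathcal R=\sup_{h\in[L,2L]^N}\frac1N\,\mathbb E|\widehat h-h|^2,$$
where the expectation includes $\theta$. We write $\mathcal R^*(n,S)$ for the infimum of the risk over $S$-bit estimators.

*c) **Quantized feedback**:* Fix $R\ge0$. Split the coordinates of $\theta$ into at most $N/2$ groups of equal size $k\in\{N-1,N\}$. By the Gaussian rate-distortion theorem [14, Ch. 10], there is a codebook $\mathcal C\subset\mathbb R^k$ with at most $2^{\lfloor Rk\rfloor}$ points such that
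$$\mathbb E\operatorname{dist}(g,\mathcal C)^2\le(4^{-R}+o(1))k,\qquad g\sim\mathcal N(0,I_k). \tag{3}$$
Projecting $\mathcal C$ onto the ball of radius $2\sqrt k$ preserves (3), so we assume that it lies in this ball. Algorithm 1 feeds back the quantized off-diagonal entries together with a pilot estimate of the diagonal.

---

**Algorithm 1** Diagonal estimation with quantized feedback.

**Input:** horizon $n$ and codebook $\mathcal C$. Set $n_0=\lfloor n/N^{3/2}\rfloor$.

**Diagonal pilot.** Average $((d_t^l)^2-1)s_t/\kappa$, for all $l$, over $n_0$ iterations. Project the result onto $[L,2L]^N$ to obtain $\widetilde h$.

**for** each group **do**

  Average $\sqrt{p/V}\,d_t^id_t^js_t$, for $(i,j)$ in the group, over $n_0$ new iterations.

  Keep only the index of the nearest point of $\mathcal C$.

**end for**

**Feedback.** Let $\widetilde\theta$ consist of the chosen codewords, and let $\widetilde H$ have parameters $(\widetilde h,\widetilde\theta)$. Over the remaining iterations, average
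$$((d_t^l)^2-1)(s_t-d_t^\top\widetilde Hd_t)/\kappa,\qquad l=1,\dots,N. \tag{4}$$

**Return** $\widetilde h$ plus this average.

---

Every summand is clipped to $[-n^2,n^2]$ and rounded to a multiple of $1/n$ before it is added.

## III. Convergence analysis for quantized feedback

The following assumptions are in force throughout, with $N\ge2$ and $\sigma,V>0$.

- **(C1)** The $d_t^i$ are i.i.d. with mean $0$, variance $1$ and $\kappa>0$. For some $K$, we have $|d_t^i|\le K$ and $|(d_t^i)^2-1|\le K\sqrt\kappa$.
- **(C2)** The $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the perturbations.
- **(C3)** $\theta\sim\mathcal N(0,I_p)$ is independent of the perturbations and the noise.

After scaling, (C1) covers the asymmetric Bernoulli perturbations of [1], with $K=\sqrt{1+\epsilon}$, and the uniform ones, with $K=\sqrt5$. It also covers the direction $\Delta+\widehat\Delta$ of N-SPSA-3 with $\pm1$ entries, with $K=\sqrt2$. For fixed $L$ and $V$, the matrix $H$ is positive definite with probability tending to one.

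Unless stated otherwise, $C$ denotes a constant that depends only on $K$. For $v=v(d)$ and $b\in\mathbb R^p$,
$$\mathbb E\,vv^\top=I/p,\quad |v|^2\le K^4,\quad \mathbb E\,v=\mathbb E[(d^i)^2v]=0,\quad \mathbb E\langle v,b\rangle^4\le C|b|^4/p^2. \tag{5}$$
The last bound follows from the Hanson–Wright inequality [15, Thm. 6.2.1], and the others are immediate. In all proofs we take $V=1$, which amounts to dividing $s_t,h,L,\sigma$ by $\sqrt V$.

**Theorem 1.** ***(Upper bound)*** *Fix $R\ge0$, $\sigma$, $V$, $L$ and the perturbation law. Let $N\to\infty$ with $n\ge N^6$. Algorithm 1 uses $Rp+O(N\log n)$ bits and satisfies*
$$\mathcal R\le\frac{\sigma^2+4^{-R}V+o(1)}{\kappa n}.$$

*Proof.* Implied constants here may depend on all the fixed quantities. At any time the algorithm holds the codeword indices and at most $2N$ sums, which gives the memory bound. Every summand has fourth moment $O(N^8)=O(n^2)$. Clipping and rounding therefore change each average by $O(1/n)$ in $L^2$, which is negligible in all the estimates below.

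By (5), the pilot summands are unbiased for $h_l$ and $\theta_{ij}$. Since $\mathbb Es_t^2=O(N^2)$, we get $\mathbb E|\widetilde h-h|^2=O(N^3/n_0)$, and each off-diagonal average has mean square error $O(N^4/n_0)=o(1)$. Within a group, the distance from $\theta$ to the chosen codeword exceeds its distance to $\mathcal C$ by at most twice the averaging error. Hence (3) gives
$$\mathbb E|\theta-\widetilde\theta|^2/p\le4^{-R}+o(1).$$

Write $d^\top(H-\widetilde H)d=Q_1+Q_2$, where $Q_2=\langle v(d),\theta-\widetilde\theta\rangle$. Then $\mathbb EQ_1^2\le K^4N\,\mathbb E|\widetilde h-h|^2=o(1)$. The variable $\chi=N^{-1}\sum_l((d^l)^2-1)^2$ is bounded, with mean $\kappa$ and variance $O(1/N)$. By (5) and Cauchy–Schwarz, applied conditionally on $(\theta,\widetilde\theta)$,
$$\mathbb E\chi Q_2^2\le(\kappa+o(1))\,\mathbb E|\theta-\widetilde\theta|^2/p.$$

Given $H$ and $\widetilde H$, the terms (4) are i.i.d. with mean $h_l-\widetilde h_l$. Their second moment, averaged over $l$, is
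$$\kappa^{-2}\,\mathbb E\big[\chi\,(Q_1+Q_2+\sigma\xi)^2\big]\le(\sigma^2+4^{-R}+o(1))/\kappa .$$
There are $(1-o(1))n$ such terms, and the claim follows. □

## IV. Lower bound for arbitrary estimators

We first analyse one block of $N$ iterations. Fix a coordinate $l$ and a set $J$ of $\lfloor\sqrt N\rfloor$ other coordinates. Moving $h$ in the direction $e_l-\mathbf 1_J/|J|$ changes $s_t$ at the rate $\sqrt\kappa\,a_t$, where
$$a_t=\frac1{\sqrt\kappa}\Big((d_t^l)^2-\frac1{|J|}\sum_{i\in J}(d_t^i)^2\Big).$$
We have $|a_t|\le2K$, $\mathbb Ea_t^2=1+1/|J|\le1+2/\sqrt N$ and $\mathbb E[a_tv(d_t)]=0$.

Let $D\in\mathbb R^{N\times N}$ and $A\in\mathbb R^{N\times p}$ have rows $d_t$ and $v(d_t)$, respectively, and put
$$a=(a_t)_{t\le N},\qquad W=AA^\top,\qquad w=A^\top a.$$
By (5),
$$\mathbb E\,ww^\top\preceq(C/N)I. \tag{6}$$

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Information is measured in nats.

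We use the following consequence of the Donsker–Varadhan formula. If $\mathbb E_Pe^{\langle b,X-\mathbb E_PX\rangle}\le e^{c|b|^2/2}$ for all $b$, then every law $Q$ satisfies
$$|\mathbb E_QX-\mathbb E_PX|^2\le2c\,\mathrm{KL}(Q\,\|\,P). \tag{7}$$
This applies to Gaussian laws with covariance $cI$. With $c=K^2$, it also applies to independent coordinates in $[-K,K]$.

**Lemma 2.** ***(Typical blocks)*** *Let $\Lambda=K^4+1$. For a suitable $C_1=C_1(K)$, the event*
$$\mathcal E=\{\|W\|\le\Lambda,\ \|D\|^2\le C_1N\}$$
*has probability at least $1-C/N$. Moreover, $\mathbb E|(W-I)a|^2\le C$.*

*Proof.* The bound on $\|D\|$ fails with probability at most $2e^{-N}$ [15, Thm. 4.4.5]. The diagonal entries of $W$ are at most $K^4$.

Expand $\mathbb E\operatorname{tr}W_{\rm off}^4$ as a sum over closed walks. By (5), a walk on four distinct indices contributes $p^{-3}$, and each of the $O(N^3)$ other walks contributes at most $C/p^2$. Thus $\mathbb E\|W_{\rm off}\|^4\le C/N$, and Markov's inequality gives the first claim.

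Changing one coordinate of $d_t$ changes $W_{tt}$ by at most $2K^4/N$. The Efron–Stein inequality therefore gives $\mathbb E(W_{tt}-1)^2\le C/N$. Given $d_t$, the terms $W_{tj}a_j$ with $j\ne t$ are independent and centered, with variance at most $C/p$. So each coordinate of $(W-I)a$ has second moment at most $C/N$. □

The next lemma says that $o(N^2)$ bits reveal almost nothing about $w$, whose squared length is of order $N$.

**Lemma 3.** ***(Predicting $w$)*** *Suppose that $\mathbb P(\mathcal E)\ge1/2$, and draw $D$ conditionally on $\mathcal E$. For any jointly distributed random element $U$,*
$$\mathbb E\big|\mathbb E[w\mid U]\big|^2\le C\big(1+I(D;U)/N\big).$$

*Proof.* Order the columns $D_1,\dots,D_N$ so that those in $J\cup\{l\}$ come first. We have $w_{ij}=p^{-1/2}D_i^\top\operatorname{diag}(a)D_j$. By (6), the $O(N)$ entries with $i<j\le|J|+1$ contribute at most $C$.

For larger $j$, the vector $a$ is a function of the earlier columns $D_{<j}$. Therefore
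$$\big|\mathbb E[(w_{ij})_{i<j}\mid U,D_{<j}]\big|^2\le\frac{4K^2C_1N}{p}\,\big|\mathbb E[D_j\mid U,D_{<j}]\big|^2 .$$
By (7), the last squared norm is at most $2K^2$ times the divergence of the conditional law of $D_j$ from its original product law. By the chain rule, the expected divergences sum to at most $I(D;U)+\log(1/\mathbb P(\mathcal E))$. Jensen's inequality removes the conditioning on $D_{<j}$, and summing over $j$ completes the proof. □

**Lemma 4.** ***(Predicting an inner product)*** *Let $(T,w,m)$ be jointly distributed, with $w,m\in\mathbb R^p$ and $w$ bounded. Let $\eta=m+\beta^{-1/2}g$, where $\beta>0$ and $g\sim\mathcal N(0,I_p)$ is independent of $(T,w,m)$. Then*
$$\big\|\mathbb E[\langle w,g\rangle\mid T,\eta]\big\|_2^2\le\mathbb E\big|\mathbb E[w\mid T,\eta]\big|^2+\mathbb E\|\operatorname{Cov}(w,g\mid T,\eta)\|_F^2 .$$

*Proof.* Rescale so that $\beta=1$, and condition on $T$. Let $q$ be the density of $\eta$, and put $u=\mathbb E[w\mid\eta]$ and $\psi=\mathbb E[\langle w,g\rangle\mid\eta]$. Differentiating the Gaussian kernel gives
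$$\psi=-\frac{\operatorname{div}(qu)}q,\qquad \nabla u=-\operatorname{Cov}(w,g\mid\eta),\qquad -\nabla^2\log q=I-\operatorname{Cov}(g\mid\eta)\preceq I .$$
The first formula implies
$$\partial_i\psi=-\frac{\operatorname{div}(q\,\partial_iu)}q-\sum_ju_j\,\partial_{ij}\log q.$$
Integrating by parts twice, we obtain
$$\mathbb E\psi^2=\mathbb E\langle u,\nabla\psi\rangle=\mathbb E\sum_{i,j}\partial_ju_i\,\partial_iu_j-\mathbb E\,u^\top(\nabla^2\log q)u\le\mathbb E\|\nabla u\|_F^2+\mathbb E|u|^2 .$$
Each vector field integrated here, and each of its derivatives, equals $q$ times a polynomial in conditional moments of $(w,g)$. All of them are therefore integrable, and no boundary terms arise. □

The covariance in Lemma 4 can be large for a particular $T$. A weak additional observation of $w$ makes it small. This is the localization argument of [12], [13].

**Lemma 5.** ***(Localization)*** *Let $w$ be a bounded random vector, $G$ a square-integrable random vector and $\mathcal G$ a $\sigma$-field. Let $Y_\lambda=\lambda w+B_\lambda$, where $B$ is an independent standard Brownian motion. For every $\lambda_0>0$ there is a deterministic $\lambda\in(0,\lambda_0]$ with*
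$$\mathbb E\|\operatorname{Cov}(w,G\mid\mathcal G,Y_\lambda)\|_F^2\le\mathbb E|G|^2/\lambda_0 .$$

*Proof.* Observing $Y$ up to time $\lambda$ reweights the law of $(w,G)$ given $\mathcal G$ by $\exp(\langle Y_\lambda,w\rangle-\lambda|w|^2/2)$. Hence $\mathbb E[G\mid\mathcal G,Y_\lambda]$ is a martingale in $\lambda$. It is a smooth function of $(\lambda,Y_\lambda)$, and its derivative in $Y_\lambda$ is $\operatorname{Cov}(G,w\mid\mathcal G,Y_\lambda)$. By Itô's formula, its expected quadratic variation is
$$\int_0^{\lambda_0}\mathbb E\|\operatorname{Cov}(w,G\mid\mathcal G,Y_\lambda)\|_F^2\,d\lambda.$$
This is at most $\mathbb E|G|^2$, which proves the claim. □

We can now bound the Fisher information that survives one block. The initial state may depend on $\theta$ in any way, which is why the final result will hold for every $n$.

**Proposition 6.** ***(Information retained from a block)*** *Let $M$ take at most $2^S$ values and have an arbitrary joint law with $\theta\sim\mathcal N(0,I_p)$. Let $D$, $\xi\sim\mathcal N(0,I_N)$ and $(\theta,M)$ be independent. Put $y=A\theta+\sigma\xi$ and $Z=a^\top\xi/\sigma$. If $M'$ is a function of $(M,D,y)$ with at most $2^S$ values, then*
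$$\big\|\mathbb E[Z\mid\theta,M,M']\big\|_2^2\le\frac N{1+\sigma^2}+\frac C{\sigma^2}\Big(\frac SN+\sqrt N\Big). \tag{8}$$

*Proof.* For bounded $N$, (8) follows from $\mathbb EZ^2\le2N/\sigma^2$. We may thus assume that $\mathbb P(\mathcal E)\ge1/2$.

Conditioning also on $\mathbf 1_{\mathcal E}$ can only increase the left side of (8), and $\mathbb E[Z^2\mathbf 1_{\mathcal E^c}]\le C/\sigma^2$. It therefore suffices to prove (8) with $D$ drawn conditionally on $\mathcal E$, as we do from now on. Under this law, (6) and the moment bound of Lemma 2 hold with doubled constants, and $\mathbb E|a|^2\le N+C\sqrt N$.

The proof has four steps. We first move part of the noise into the parameter. We then split the score into a main term and a remainder, show that the remainder cannot be predicted, and evaluate the main term.

**Step 1: Moving noise into the parameter.**

Let $\tau=\sigma^2/(2\Lambda)$ and $\beta=2/\tau$. With new independent standard Gaussian vectors $g,g'$, define
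$$\eta=\theta+\frac\tau\sigma A^\top\xi+\Big(\frac\tau2I-\frac{\tau^2}{\sigma^2}A^\top A\Big)^{1/2}g'+\beta^{-1/2}g,\qquad \zeta=y-A\eta. \tag{9}$$
The square root exists because $\|W\|\le\Lambda$.

Given $(D,\theta,M)$, the vectors $\eta-\theta$ and $\zeta=\sigma\xi-A(\eta-\theta)$ are jointly Gaussian and centered. A direct calculation shows that they are uncorrelated, with respective covariances
$$\tau I\qquad\text{and}\qquad\Gamma=\sigma^2I-\tau W\succeq(\sigma^2/2)I.$$
In particular, $(\theta,M,\eta)$ is independent of $(D,\zeta)$.

Set
$$Z'=a^\top\Gamma^{-1}\zeta,\qquad Z_0=\frac{a^\top y}{1+\sigma^2},\qquad \overline Z_0=\frac{\lfloor\sigma Z_0\rfloor}\sigma,\qquad G=A^\top\Gamma^{-1}\zeta .$$
Each of these has second moment at most $CN/\sigma^2$. Apply Lemma 5 with $\lambda_0=\sqrt N$ and with $\mathcal G$ generated by $(M,M',\overline Z_0,\eta)$. For the resulting $\lambda$, put $T=(M,M',\overline Z_0,Y_\lambda)$. Then
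$$\mathbb E\|\operatorname{Cov}(w,G\mid T,\eta)\|_F^2\le C\sqrt N/\sigma^2. \tag{10}$$

Write $\Pi=\mathbb E[\,\cdot\mid T,\eta]$. By (9), $\mathbb E[\zeta\mid D,\xi,\theta,M]=\Gamma\xi/\sigma$, so $\mathbb E[Z'\mid D,\xi,\theta,M]=Z$. Consequently,
$$\big\|\mathbb E[Z\mid\theta,M,M']\big\|_2\le\big\|\mathbb E[Z'\mid\theta,T,\eta]\big\|_2=\|\Pi Z'\|_2. \tag{11}$$
The equality holds because $(T,Z')$ is a function of $(M,\eta,D,\zeta,B)$, and so is conditionally independent of $\theta$ given $(M,\eta)$.

**Step 2: Splitting the score.**

Let $r$ be the gradient of the log-density of $\eta$ given $(M,D,y)$, evaluated at $\eta$. We compute it in two ways.

First, $g$ is independent of $(M,D,y)$ and the other terms of $\eta$ in (9), jointly. Therefore
$$r=-\sqrt\beta\;\mathbb E[g\mid M,D,y,\eta]. \tag{12}$$

Second, the log-density of $\eta$ given $M$ alone has gradient $(\mathbb E[\theta\mid M,\eta]-\eta)/\tau$, and $\mathbb E[\theta\mid\eta]=\eta/(1+\tau)$. Bayes' formula for $y=A\eta+\zeta$ gives
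$$r=-\frac\eta{1+\tau}+e+G,\qquad e=\frac{\mathbb E[\theta\mid M,\eta]-\mathbb E[\theta\mid\eta]}\tau. \tag{13}$$

Take the inner product of (13) with $(1+\tau)w$. Using $A\eta=y-\zeta$ and $\Gamma+(1+\tau)W=\sigma^2I+W$, we find
$$(1+\tau)\langle w,r-e\rangle=-a^\top y+a^\top(\sigma^2I+W)\Gamma^{-1}\zeta .$$
With $c=(1+\tau)/(1+\sigma^2)\le1$, this rearranges to
$$Z'-Z_0=c\langle w,r\rangle-c\langle w,e\rangle-\frac{a^\top(W-I)\Gamma^{-1}\zeta}{1+\sigma^2}. \tag{14}$$

**Step 3: The remainder cannot be predicted.**

The last term of (14) has second moment at most $2\sigma^{-2}\mathbb E|(W-I)a|^2\le C/\sigma^2$.

For the middle term, note that $\theta$ given $\eta$ is Gaussian with covariance $\frac\tau{1+\tau}I$, and that $I(\theta;M\mid\eta)\le S$. Hence (7) gives $\mathbb E|e|^2\le2S/\tau$. Since $w$ is independent of $e$, (6) yields
$$\mathbb E\langle w,e\rangle^2\le\frac{CS}{N\sigma^2}.$$

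For the first term, recall that $w$ and $T$ are functions of $(M,D,y,B)$. By (12),
$$\Pi\langle w,r\rangle=-\sqrt\beta\;\Pi\langle w,g\rangle .$$
Since $r-G$ is a function of $(M,\eta)$, we also have
$$-\sqrt\beta\,\operatorname{Cov}(w,g\mid T,\eta)=\operatorname{Cov}(w,r\mid T,\eta)=\operatorname{Cov}(w,G\mid T,\eta).$$
Lemma 4 and (10) now give
$$\|\Pi\langle w,r\rangle\|_2^2\le\beta\,\mathbb E|\Pi w|^2+C\sqrt N/\sigma^2 .$$

To bound $\mathbb E|\Pi w|^2$, we count the information that $(T,\eta)$ holds about $D$:

- The pair $(M,\eta)$ is independent of $D$.
- The state $M'$ has entropy at most $S$.
- The integer $\sigma\overline Z_0$ has second moment at most $CN$, and hence entropy at most $C\log N$.
- Given $D$ and the preceding variables, $Y_\lambda$ has law $\mathcal N(\lambda w,\lambda I)$. Comparison with $\mathcal N(0,\lambda I)$ shows that it adds at most $\lambda\,\mathbb E|w|^2/2\le CN^{3/2}$.

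Thus $I(D;T,\eta)\le S+CN^{3/2}$, and Lemma 3 gives $\mathbb E|\Pi w|^2\le C(S/N+\sqrt N)$. Since $\beta=4\Lambda/\sigma^2$, the three bounds combine to
$$\|\Pi(Z'-Z_0)\|_2^2\le\frac C{\sigma^2}\Big(\frac SN+\sqrt N\Big). \tag{15}$$

**Step 4: The main term.**

Because $\overline Z_0$ is part of $T$,
$$\|\Pi Z'\|_2^2=2\,\mathbb E[Z'\overline Z_0]-\mathbb E\overline Z_0^{\,2}+\|\Pi(Z'-\overline Z_0)\|_2^2 .$$
We have $|\overline Z_0-Z_0|\le1/\sigma$, so replacing $\overline Z_0$ by $Z_0$ changes the right side by at most $C\sqrt N/\sigma^2$. Moreover,
$$\mathbb E[Z'Z_0]=\frac{\mathbb E|a|^2}{1+\sigma^2},\qquad \mathbb EZ_0^2=\frac{\mathbb E|a|^2}{1+\sigma^2}+\frac{\mathbb E\,a^\top(W-I)a}{(1+\sigma^2)^2}.$$
By Lemma 2 and Cauchy–Schwarz, $|\mathbb E\,a^\top(W-I)a|\le C\sqrt N$. Hence
$$2\,\mathbb E[Z'Z_0]-\mathbb EZ_0^2\le\frac N{1+\sigma^2}+\frac{C\sqrt N}{\sigma^2}.$$
Together with (11) and (15), this proves (8). □

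**Theorem 7.** ***(Lower bound)*** *Assume (C1)–(C3). There is a constant $C$, depending only on $K$, such that for all $N\ge2$ and $n\ge1$, every $S$-bit estimator satisfies*
$$\mathcal R\ge\Big[(n+N)\,\kappa\,\iota(\sigma)+\frac{8\pi^2}{L^2}\Big]^{-1},$$
*where*
$$\iota(\sigma)=\min\Big\{\frac1{\sigma^2+V}+\frac C{\sigma^2}\Big(\frac S{N^2}+\frac1{\sqrt N}\Big),\ \frac{1+2/\sqrt N}{\sigma^2}\Big\}.$$

*Proof.* Draw $h$, independently of everything else, from the density
$$\nu(h)=\prod_i\frac2L\sin^2(\pi h_i/L)\quad\text{on }[L,2L]^N.$$
It suffices to bound $\mathbb E(\widehat h_l-h_l)^2$ from below for each $l$. We may fix the seed and assume that $\widehat h$ lies in the cube. We also append idle iterations, so that there are $\lceil n/N\rceil$ complete blocks.

Let $b=e_l-\mathbf 1_J/|J|$, and let $Z_k$ be the variable $Z$ of Proposition 6 for block $k$. The derivative in the direction $b$ of the joint log-density of $h$ and the observations is
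$$\Xi=\langle b,\nabla\log\nu(h)\rangle+\sqrt\kappa\sum_kZ_k .$$
Integration by parts in $h$, as in [10], gives $\mathbb E[(\widehat h_l-h_l)\Xi]=b_l=1$.

Let $\mathcal H$ be generated by $h$, $\theta$ and the states $M_0,M_N,M_{2N},\dots$. The error $\widehat h_l-h_l$ is $\mathcal H$-measurable, so
$$1\le\mathbb E(\widehat h_l-h_l)^2\;\big\|\mathbb E[\Xi\mid\mathcal H]\big\|_2^2. \tag{16}$$

Given $(h,\theta)$, the blocks are independent. Fixing the states in $\mathcal H$ imposes a separate constraint on each block. Therefore
$$\phi_k:=\mathbb E[Z_k\mid\mathcal H]=\mathbb E[Z_k\mid h,\theta,M_{(k-1)N},M_{kN}].$$
Each $\phi_k$ has mean zero given $h,\theta,M_0,M_N,\dots,M_{(k-1)N}$. The terms of $\mathbb E[\Xi\mid\mathcal H]$ are thus orthogonal, and
$$\big\|\mathbb E[\Xi\mid\mathcal H]\big\|_2^2=\frac{4\pi^2|b|^2}{L^2}+\kappa\sum_k\mathbb E\phi_k^2,\qquad |b|^2\le2 .$$

Now condition on $h$ and subtract the first sum in (2) from each observation. Proposition 6 applies with $M=M_{(k-1)N}$ and $M'=M_{kN}$. We also have $\mathbb E\phi_k^2\le\mathbb EZ_k^2$. These two bounds give $\mathbb E\phi_k^2\le N\iota(\sigma)$, and (16) completes the proof. □

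**Corollary 8.** ***(Memory and variance)*** *Fix $\sigma,V,L>0$ and a perturbation law satisfying (C1). Let $N\to\infty$ with $n\ge N^6$ and $\log n=o(N)$. For a sufficiently large constant $C_0$, the following hold.*

*(i) If $C_0N\log n\le S=o(N^2)$, then $\kappa n\mathcal R^*(n,S)\to\sigma^2+V$.*

*(ii) If $S/p\to R\in(0,1]$, then every limit point of $\sigma^2+V-\kappa n\mathcal R^*(n,S)$ lies between $\frac34VR$ and $C(\sigma^2+V)^2R/\sigma^2$.*

*(iii) If $S/N^2\to\infty$, then $\kappa n\mathcal R^*(n,S)\to\sigma^2$.*

*Proof.* The lower bounds on the risk follow from Theorem 7. For (ii) we also use $(x^{-1}+z)^{-1}\ge x-x^2z$.

For the upper bounds, apply Theorem 1 with rate $0$ in (i), with fixed rates increasing to $R$ in (ii), and with arbitrarily large fixed rates in (iii). In (ii), concavity gives $1-4^{-R}\ge\frac34R$. □

**Remark 1.** ***(Learning the interference afterwards)*** The proof of Theorem 7 uses only that $\widehat h$ is $\mathcal H$-measurable. The bound therefore holds even if the true off-diagonal entries are handed to the estimator after its last iteration.

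**Remark 2.** ***(Diminishing perturbation constants)*** With the decreasing $\delta_t$ of [1], the noise levels $\sigma_t$ increase. Theorem 7 then holds with $(n+N)\iota(\sigma)$ replaced by $N\iota(\sigma_1)+\sum_{t\le n}\iota(\sigma_t)$. To see this, use the smallest noise level in each block, include the excess noise in the seed, and note that $\iota$ is decreasing.

**Remark 3.** ***(Independence of the perturbations)*** Independence across iterations is an essential assumption. Suppose that the sign patterns in the rows of a Hadamard matrix are applied in turn to one fixed perturbation. The interference then sums to zero over the cycle, with no feedback at all. Deterministic perturbations are used to dispense with feedback in [16].

## V. Conclusions

With i.i.d. perturbations and a fixed ratio of Gaussian noise to interference, the off-diagonal feedback of N-RDSA-3-IH has no low-memory substitute. An estimator with $o(N^2)$ bits can do no better, to leading order, than treat the interference as additional noise. Removing any fixed fraction of it requires $\Omega(N^2)$ bits, and quantized feedback achieves this order for $N^6\le n\le e^{o(N)}$.

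Two questions remain open. We do not know whether $\sigma^2+4^{-R}V$ is the exact optimum for $R>0$. Also, Theorem 7 identifies the leading constant only when $\sigma^2/V\gg S/N^2+N^{-1/2}$, and it gives no bound in the noise-free case.
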